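# A SHORT PROOF OF LOCAL CONSISTENCY OF DATA AUGMENTATION FOR REGULAR MODELS

Claude

*Autonomous unpublished manuscript*

Kamatani proved that the stationary data augmentation procedure for a regular i.i.d. model is locally consistent: under the prior-averaged law of the data, any diverging number of iterations suffices to approximate the rescaled posterior distribution. His proof uses two Bernstein–von Mises theorems and a Gaussian limit of the chain. We give an elementary proof that computes no limit distribution. It assumes a quadratic mean differentiable augmented-data model, an identifiable observed-data model with non-singular Fisher information, and a prior density. The original testing and positivity assumptions are not needed.

*Key words and phrases:* Contiguity, data augmentation, local consistency, Markov chain, Monte Carlo method.

## 1. Introduction

Data augmentation (DA), due to Tanner and Wong (1987), is a Markov chain Monte Carlo method for computing posterior integrals. One writes the observed-data model $P(dx\mid\theta)$ as the marginal of an augmented-data model $P(dx,dy\mid\theta)$. Given observations $x_n$, one then repeats

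$$
\textbf{simulate}\quad y_n\sim P(dy_n\mid x_n,\theta),\qquad \theta\sim P(d\theta\mid x_n,y_n). \tag{1.1}
$$

A basic question is whether the required number of iterations grows with the sample size $n$. Theorem 2.2.1 of Kamatani (2013) says that for a regular model and a stationary start it does not. This property is called local consistency, and it is the benchmark against which that paper measures degeneracy. Our purpose is to give a simpler proof of this theorem.

The only earlier proof known to us is that of Kamatani (2014, Theorem 1). It applies the Bernstein–von Mises theorem to both models, expands the two efficient estimators, and proves a stable central limit theorem for the missing score. The rescaled transition kernel is then shown to approach a Gaussian autoregression, whose ergodicity is transferred back to the chain. Ascolani and Zanella (2024) obtain related mixing time bounds at a fixed true parameter, for hierarchical models with exponential family latent variables. They also go through the Bernstein–von Mises theorem and a limiting Gaussian sampler.

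We instead show directly that a bounded function $f(x_n,\theta)$ which is nearly invariant under (1.1) is nearly constant in $\theta$. There are three steps.

1. Near invariance means that $f(x_n,\theta)$ is close to a function $g(x_n,y_n)$.
2. This remains true when $\theta$ is shifted by $h/\sqrt n$. Since $g$ does not involve $\theta$, such a shift hardly changes $f$.
3. Hence $f$ is close to its average over a cube of side $R/\sqrt n$. For large $R$, this average hardly varies over the bulk of the posterior distribution.

Only two short tightness estimates are needed, and both are proved in full.

Several ingredients are classical. The description of the DA operator by conditional expectations is from Liu *et al.* (1994). Controlling convergence through nearly invariant bounded functions is the idea behind weak Poincaré inequalities (Röckner and Wang (2001), Andrieu *et al.* (2023)). Lemma 2.1 is a form of Le Cam's contiguity, and its proof is a one-sided version of the usual likelihood expansion (van der Vaart (1998, Theorem 7.2)). Lemma 2.2 combines the idea of minimum distance estimation (see Millar (1984)) with the exchange of the true parameter and a posterior draw, as in Doob (1949) and the "Bayesian trick" of Kamatani (2013). Our contribution is the shift-and-average argument, which makes these weak estimates sufficient.

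Section 2 states and proves the theorem. Section 3, which that proof does not use, briefly recovers the three orders of degeneracy in Table 1 of Kamatani (2013). The assumptions are collected in Appendix A, and Lemma 2.2 is proved in Appendix B.

Throughout, $x_n=(x^1,\dots,x^n)$ and $y_n=(y^1,\dots,y^n)$. The letter $\theta$ denotes the random parameter, while $s$ and $t$ denote fixed values.

## 2. Local consistency

### 2.1. Local properties

Let $\Theta\subset\mathbb R^d$ be open. Under $\mathbb P_n$, draw $\theta$ from the prior, and then draw $(x^i,y^i)$, $i=1,\dots,n$, independently from $P(dx,dy\mid\theta)$. Let $\theta_*$ be a draw from the posterior distribution $P(dt\mid x_n)$, conditionally independent of $\theta$ given $x_n$. Thus

$$
(x_n,\theta_*)\ \text{ and }\ (x_n,\theta)\ \text{ have the same law.} \tag{2.1}
$$

Let $\theta_0,\theta_1,\dots$ be the output of (1.1). As in Kamatani (2013), the procedure is stationary, that is, $\theta_0\mid x_n\sim P(dt\mid x_n)$. For a bounded measurable function $\psi_n(x_n,t)$, put

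$$
I^n=\int\psi_n(x_n,t)\,P(dt\mid x_n),\qquad I^n_M=\frac1M\sum_{m=0}^{M-1}\psi_n(x_n,\theta_m).
$$

**DEFINITION 2.1.1** (Local consistency). *Fix a centering statistic $u_n(x_n)$. The procedure is locally consistent if $I^n-I^n_{M_n}=o_{\mathbb P_n}(1)$ whenever $M_n\to\infty$ and $\psi_n(x_n,t)=\psi(\sqrt n(t-u_n))$ with $\psi$ bounded and continuous.*

### 2.2. Application to the DA procedure

**THEOREM 2.2.1** (Local consistency for DA). *Assume (A1)–(A3) of Appendix A: the augmented-data model is quadratic mean differentiable, the observed-data model is identifiable with non-singular Fisher information, and the prior has a Lebesgue density. Then, for every $M_n\to\infty$ and every uniformly bounded sequence of measurable functions $\psi_n$, the stationary DA procedure satisfies*

$$
\mathbb E_n\big[(I^n-I^n_{M_n})^2\big]\to0 .
$$

*In particular, it is locally consistent.*

These assumptions follow from those of Kamatani (2013), and the conclusion covers every centering and every scaling. The statement therefore contains his theorem.

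We use one lemma for each of the two models.

**LEMMA 2.1** (Local shifts). *Assume (A1) and (A3). Let $a_n(t)=a_n(x_n,y_n,t)$, $t\in\mathbb R^d$, be jointly measurable with values in $[0,1]$. If $\mathbb E_n[a_n(\theta)]\to0$, then $\mathbb E_n[a_n(\theta+h/\sqrt n)]\to0$ for every $h\in\mathbb R^d$.*

PROOF. Write $\lambda$ for the prior density and $q_t$ for the augmented-data density. The joint density of $(\theta,x_n,y_n)$ is $Q_n(t)=\lambda(t)\prod_i q_t(x^i,y^i)$, taken to be zero for $t\notin\Theta$. Put $L_n=Q_n(\theta+h/\sqrt n)/Q_n(\theta)$. Translation invariance of Lebesgue measure gives $\mathbb E_n[a_n(\theta+h/\sqrt n)L_n]\le\mathbb E_n[a_n(\theta)]$. Hence, for $\delta>0$,

$$
\mathbb E_n[a_n(\theta+h/\sqrt n)]\le\delta^{-1}\mathbb E_n[a_n(\theta)]+\mathbb P_n(L_n<\delta).
$$

It remains to show that $L_n$ is bounded away from zero in probability, that is, $\lim_{\delta\downarrow0}\limsup_n\mathbb P_n(L_n<\delta)=0$.

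The prior factor of $L_n$ tends to $1$ in mean, because $\int|\lambda(t+h/\sqrt n)-\lambda(t)|\,dt\to0$. For the likelihood factor, Fatou's lemma and dominated convergence allow us to condition on $\theta=t$. For large $n$, the factor is $\prod_i(1+W_i)^2$, where

$$
\Delta_n=\sqrt{q_{t+h/\sqrt n}}-\sqrt{q_t},\qquad W_i=(\Delta_n/\sqrt{q_t})(x^i,y^i).
$$

By (A1), $\sqrt n\Delta_n$ converges in $L^2$. The $W_i$ are i.i.d., and since both densities integrate to one,

$$
\mathbb E[W_1]=-\tfrac12\|\Delta_n\|_2^2=O(1/n),\qquad \mathbb E[W_1^2]\le\|\Delta_n\|_2^2=O(1/n).
$$

So $\sum_iW_i$ and $\sum_iW_i^2$ are tight. The $L^2$ convergence also makes $nW_1^2$ uniformly integrable, whence

$$
\mathbb P\big(\max_i|W_i|>1/2\big)\le4\,\mathbb E\big[nW_1^2\,1_{\{nW_1^2>n/4\}}\big]\to0 .
$$

Since $\log(1+w)\ge w-w^2$ for $|w|\le1/2$, the likelihood factor is at least $\exp\{2\sum_i(W_i-W_i^2)\}$ with probability tending to one. This proves the claim. $\square$

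**LEMMA 2.2** (Order of consistency). *If the observed-data model is quadratic mean differentiable and satisfies (A2), then $\sqrt n|\theta-\theta_*|=O_{\mathbb P_n}(1)$ for any fixed prior.*

The proof, which rests on the variance of a sample mean, is in Appendix B.

PROOF OF THEOREM 2.2.1. Write $\psi=\psi_n$ and $M=M_n$. After subtracting $I^n$ from $\psi$ and dividing by a constant, we may assume $I^n=0$ and $|\psi|\le1$.

*Step 1: a nearly invariant function.* On square integrable functions of $(x_n,\theta)$, with the inner product of $L^2(\mathbb P_n)$, the transition operator of (1.1) is

$$
K\varphi=\mathbb E_n\big[\,\mathbb E_n[\varphi\mid x_n,y_n]\,\big|\,x_n,\theta\big].
$$

It is the compression of an orthogonal projection, so $K$ and its powers are self-adjoint and non-negative definite. Put

$$
f=\frac1M\sum_{m=0}^{M-1}K^m\psi,\qquad g=\mathbb E_n[f\mid x_n,y_n].
$$

Then $\mathbb E_n[f\mid x_n]=0$. Choose versions with $|f|,|g|\le1$, write $f(t)=f(x_n,t)$, and set $f(t)=0$ for $t\notin\Theta$. Each lag occurs at most $2M$ times in the following sum, so stationarity gives

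$$
\mathbb E_n[(I^n_M)^2]=\frac1{M^2}\sum_{l,m=0}^{M-1}\langle\psi,K^{|l-m|}\psi\rangle\le2\langle\psi,f\rangle\le2\,\mathbb E_n|f(\theta)|.
$$

It thus suffices to show $\mathbb E_n|f(\theta)|\to0$. By telescoping,

$$
\mathbb E_n[(f(\theta)-g)^2]=\langle f,f-Kf\rangle=\frac1M\langle f,\psi-K^M\psi\rangle\le\frac2M\to0. \tag{2.2}
$$

*Step 2: shift.* By (2.2), Lemma 2.1 applies to $a_n(t)=|f(t)-g|/2$. Both $f(\theta)-g$ and $f(\theta+h/\sqrt n)-g$ therefore tend to zero in mean, and so

$$
\mathbb E_n|f(\theta+h/\sqrt n)-f(\theta)|\to0\qquad(h\in\mathbb R^d). \tag{2.3}
$$

*Step 3: average.* Fix $R>0$ and let

$$
\bar f(t)=R^{-d}\int_{[0,R]^d}f(t+h/\sqrt n)\,dh .
$$

By (2.3) and dominated convergence, $\mathbb E_n|f(\theta)-\bar f(\theta)|\to0$. The symmetric difference of $[0,R]^d$ and its translate by $v$ has volume at most $2dR^{d-1}|v|$. Hence

$$
|\bar f(s)-\bar f(t)|\le2\min\{1,\ d\sqrt n|s-t|/R\}.
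$$

Using $\mathbb E_n[f(\theta_*)\mid x_n,\theta]=0$ and then (2.1), we obtain

$$
\begin{aligned}
\mathbb E_n|f(\theta)|&\le\mathbb E_n|f(\theta)-f(\theta_*)|\\
&\le2\,\mathbb E_n|f(\theta)-\bar f(\theta)|+2\,\mathbb E_n\min\{1,\ d\sqrt n|\theta-\theta_*|/R\}.
\end{aligned}
$$

The first term tends to zero as $n\to\infty$. By Lemma 2.2, the second tends to zero as $R\to\infty$, uniformly in $n$. $\square$

### 2.3. First example

Kamatani (2013) compares two augmentations of the model $P(x=1\mid\theta)=\Phi(\theta)$, $x\in\{0,1\}$, with prior $N(0,1)$. Here $\Phi$ is the standard normal distribution function.

The choice $y\sim N(-\theta,1)$, $x=1_{\{y\le0\}}$ satisfies (A1)–(A3), so its DA procedure is locally consistent. The choice $y\sim N(0,1)$, $x=1_{\{y\le\theta\}}$ gives a degenerate procedure, and the only part of our proof that fails is Lemma 2.1.

To see this, let $a_n(t)$ be the indicator that $x^i\ne1_{\{y^i\le t\}}$ for some $i$. Then $a_n(\theta)=0$. For $h\neq0$, however, some $y^i$ lies between $\theta$ and $\theta+h/\sqrt n$ with probability tending to one, and in that case $a_n(\theta+h/\sqrt n)=1$.

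## 3. Application

Kamatani (2013) calls $c_n$ an order of consistency if $c_n|\theta-\theta_*|$ is tight, and $d_n$ an order of degeneracy if $c_nd_n|\theta_1-\theta_0|$ is also tight. These definitions do not assert optimality.

By (2.1), an error bound in probability for an estimator of $m(\theta)$ based on the observed data also bounds $m(\theta)-m(\theta_*)$. Likewise, an estimator based on the augmented data bounds $m(\theta_1)-m(\theta_0)$. This is Kamatani's method, and we follow his three DA examples. The only simplifications are that Chebyshev's inequality replaces the central limit theorem, and that Lemma 2.2 supplies a rate which he quotes.

### 3.1. A dominant explanatory variable

Let $\theta\sim N(0,1)$, $x\sim N(0,\epsilon^{-2})$ and $z\mid\theta,x\sim N(-\theta x,1)$, where $\epsilon\to0$ and $\epsilon n\to\infty$. We observe $x$ and $y=-\operatorname{sign}z$.

Given $\theta=t$, the indicator $1_{\{xy>0\}}$ has mean $m(t)=1/2+\pi^{-1}\arctan(t/\epsilon)$ and variance at most $\epsilon/|t|$. Thus $m(\theta)-m(\theta_*)=O_{\mathbb P_n}(\sqrt{\epsilon/n})$. Since $1/m'(t)=\pi(\epsilon^2+t^2)/\epsilon$ and $\theta,\theta_*$ are tight, the mean value theorem gives $c_n=\sqrt{\epsilon n}$.

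The augmented-data estimator $-\sum_ix^iz^i/\sum_i(x^i)^2$ has error $O_{\mathbb P_n}(\epsilon/\sqrt n)$. Hence $d_n=\epsilon^{-3/2}$.

### 3.2. Fragile identification

Let $y\mid\theta\sim\mathrm{Bernoulli}(\theta)$ with a beta prior, and observe $x\mid y\sim N(\epsilon y,1)$, where $\epsilon\to0$ and $\epsilon\sqrt n\to\infty$. The sample means of $x/\epsilon$ and of $y$ are unbiased for $\theta$, with variances at most $(1+\epsilon^2)/(\epsilon^2n)$ and $1/n$. Hence $c_n=\epsilon\sqrt n$ and $d_n=\epsilon^{-1}$.

### 3.3. Large augmented information

Let $x$ have a fixed compactly supported law with $\mathbb E[xx^T]$ non-singular, and let $z\mid\theta,x\sim N(-\beta^Tx,1)$. We observe $x$ and the index $y$ such that $\alpha_{y-1}<z\le\alpha_y$. Here $-\infty=\alpha_0<0=\alpha_1<\dots<\alpha_c=\infty$, and $\theta=(\alpha_2,\dots,\alpha_{c-1},\beta)$ has a fixed prior.

The cell probabilities are smooth and positive, so the observed-data model is quadratic mean differentiable. The quantities $\Phi^{-1}(P(y\le j\mid\theta,x))=\alpha_j+\beta^Tx$, $1\le j<c$, viewed as functions of $x$, depend linearly and injectively on $\theta$. This gives (A2), and Lemma 2.2 yields $c_n=\sqrt n$.

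Given $\theta$, the variable $z$ has a positive continuous density $\rho$. For $v_j=\max\{z^i:y^i\le j\}$,

$$
\mathbb P_n\big(n(\alpha_j-v_j)>R\mid\theta\big)=\Big(1-\int_{\alpha_j-R/n}^{\alpha_j}\rho(z)\,dz\Big)^n\to e^{-R\rho(\alpha_j)} .
$$

So one iteration moves $\alpha$ by $O_{\mathbb P_n}(1/n)$, and $d_n=\sqrt n$ for this component.

## 4. Concluding remarks

The proof of Theorem 2.2.1 uses the model only through Lemmas 2.1 and 2.2. The first says that the augmented data cannot detect a shift of order $n^{-1/2}$ with certainty. The second says that the observed data locate the parameter to that order.

Like the original theorem, the result concerns the prior-averaged law of the data and a stationary start. Unlike the original proof, ours does not identify the limiting autoregression or its rate of convergence. Neither is part of the theorem.

## Appendix A: Regularity condition

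Let $p_t(x)$ and $q_t(x,y)$ be jointly measurable densities of the observed-data and augmented-data models with respect to $\sigma$-finite measures. The existence of the conditional distributions in (1.1) is part of the definition of the procedure.

A family $(p_t)$ is quadratic mean differentiable if, for each $t\in\Theta$, there is a square integrable $\mathbb R^d$-valued function $\eta_t$ with

$$
\big\|\sqrt{p_{t+h}}-\sqrt{p_t}-h^T\eta_t\big\|_2=o(|h|).
$$

Its Fisher information is $I(t)=4\int\eta_t\eta_t^T$. We assume the following.

- **(A1)** The family $(q_t)$ is quadratic mean differentiable.
- **(A2)** The family $(p_t)$ is identifiable, and its Fisher information is non-singular at every $t$.
- **(A3)** The prior is a probability measure with a Lebesgue density.

Kamatani (2013) assumes in addition that $\Theta=\mathbb R^d$, that $q_t>0$, that uniformly consistent tests exist, and that the prior density is continuous, positive and bounded.

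As in the original statement, the Fisher information in (A2) is defined because quadratic mean differentiability passes from a family to the laws of any statistic (Le Cam and Yang (1988, Proposition 7.4)). We use its non-singularity only through the following consequence:

$$
t\mapsto p_t\in L^1\ \text{ is differentiable, with an injective derivative at every } t. \tag{A.1}
$$

Indeed, squaring is differentiable from $L^2$ to $L^1$, so the derivative is $h\mapsto2\sqrt{p_t}\,h^T\eta_t$. Since $\sqrt{p_{t\pm\varepsilon h}}\ge0$, we have $h^T\eta_t=0$ almost everywhere on $\{p_t=0\}$. The derivative therefore vanishes at $h$ only if $h^TI(t)h=0$, that is, only if $h=0$.

## Appendix B: Tightness condition

PROOF OF LEMMA 2.2. Let $V$ be the closed linear span of $\{p_t:t\in\Theta\}$ in $L^1$. By (A.1), it is separable and contains all directional derivatives of $t\mapsto p_t$. Take a dense sequence $(v_k)$ in $V$, and put

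$$
b_k=\operatorname{sign}v_k,\qquad N(v)=\sum_{k\ge1}2^{-k}\Big|\int b_kv\Big|\le\|v\|_1 .
$$

Then $N$ is a norm on $V$, because $\int b_kv\ge\|v\|_1-2\|v-v_k\|_1$.

Given $\theta$, the sample mean $n^{-1}\sum_ib_k(x^i)$ has expectation $\int b_kp_\theta$ and variance at most $1/n$. Its mean distance from $\int b_kp_\theta$ is thus at most $1/\sqrt n$. By (2.1), the same holds for its mean distance from $\int b_kp_{\theta_*}$. Summing over $k$,

$$
\mathbb E_n[N(p_\theta-p_{\theta_*})]\le2/\sqrt n. \tag{B.1}
$$

Fix a compact set $C\subset\Theta$. For each $s\in\Theta$, the ratio $|t-s|/N(p_t-p_s)$ is bounded over $t\in C\setminus\{s\}$. Near $s$ this follows from (A.1), since $N$ is a norm dominated by $\|\cdot\|_1$. Away from $s$ it follows from continuity, identifiability and compactness. Hence the relatively closed sets

$$
\Theta_j=\{s\in\Theta:\ |t-s|\le jN(p_t-p_s)\ \text{ for all }t\in C\}
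$$

increase to $\Theta$. By (B.1) and Markov's inequality,

$$
\mathbb P_n(\sqrt n|\theta-\theta_*|>R)\le\mathbb P_n(\theta_*\notin C)+\mathbb P_n(\theta\notin\Theta_j)+2j/R .
$$

The first two terms are prior probabilities and do not depend on $n$. Choosing $C$, then $j$, and then $R$ makes the right-hand side arbitrarily small. $\square$
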